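# A Short Proof of the Corrected One-Round Convergence Bound for Semi-Asynchronous Split Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The scheduling policy of SAGE-HSFL, a semi-asynchronous hierarchical split federated learning framework due to Xie et al., rests on a one-round convergence bound for non-convex losses. That bound is false as printed, so it cannot be proved verbatim. We show that one term and one factor must be deleted from its additive constant. We then give a short proof of a stronger inequality than the corrected one, over the whole stated range of learning rates. The gradient coefficients are unchanged, and the staleness coefficient and additive constant are smaller. The proof needs no auxiliary lemma and unrolls no recursion. Like the original derivation, it treats the sampling noise and the server-side model as current. If stale updates are instead replayed from a cache, even the corrected bound fails, and the same proof supplies the missing terms.**

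***Index Terms*—Split federated learning, semi-asynchronous training, gradient staleness, convergence analysis**

## I. Introduction

Split federated learning (SFL) lets devices with limited resources train a model by placing part of it on a server [2]. Semi-asynchronous operation removes the wait for slow devices, at the price of outdated updates. Xie et al. [1, Theorem 1] quantify this price by bounding the change of the loss in one round through the mean squared staleness. Such an analysis faces three difficulties: (i) Coupling: the two sub-models move simultaneously; (ii) Local drift: each client takes several steps on its own data; (iii) Staleness: these steps begin at an old global model.

Several works study staleness without model splitting. For example, [3] analyzes buffered asynchronous aggregation. In [4], the server reuses the latest update of each client, and the non-convex analysis assumes Lipschitz Hessians and almost surely bounded noise. The work in [5] identifies the mean squared staleness as the quantity to minimize, and [6] uses historical gradients in semi-asynchronous training. For split models, [7] introduces generated activations and bounds the two sub-models separately, while [8] analyzes clients that start each round from a common model. These results concern different recursions or assumptions, and the only derivation of the bound of [1] known to us is the original one. It occupies [1, Eqs. (38)–(55)], uses a separate drift lemma, and unrolls two geometric recursions. At [1, Eq. (46)], it also invokes a learning-rate restriction that the theorem does not assume.

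Our tools are standard. The treatment of coupled blocks is that of Pillutla et al. [9], and completing the square for a biased gradient follows Ajalloeian and Stich [10]. Bounding the local drift in terms of itself and rearranging appears in [11], [12]. The correlation caused by reusing noisy updates is treated in [4]. The simplification comes from combining the linear and quadratic terms of the descent inequality before estimating either, which leaves a single error quantity. The contributions are as follows:

- We give a short, self-contained proof of an inequality that implies the corrected form of [1, Theorem 1] term by term.
- We extend the proof to cached updates and derive a multi-round bound. The squared staleness remains a valid scheduling surrogate in both cases.
- We give counterexamples showing that each of the two corrections is necessary, and that cached updates require further terms.

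Section II fixes the model. Section III states the bounds, Section IV presents the counterexamples, and Section V concludes. The two theorems are proved in the Appendix.

## II. System Model and Learning Mechanism

### A. Split Training Recursion

There are $I$ clients with losses $F_i(w)$, where $w=(u,v)$ consists of a client-side and a server-side sub-model. The global loss is $F=\frac1I\sum_iF_i$. The initial point $w_0$ and the staleness values $\tau_{i,t}\in\{0,\dots,t\}$ are arbitrary but deterministic.

In round $t$, write $s_i=t-\tau_{i,t}$. The contribution of client $i$ consists of $L\ge1$ stochastic gradient steps from $u_{i,0}=u_{s_i}$:

$$u_{i,l+1}=u_{i,l}-\eta_up_{i,l},\qquad p_{i,l}=\nabla_uf_i(u_{i,l},\hat v_i),\qquad 0\le l<L. \tag{1}$$

Here $f_i$ is the mini-batch loss and $\hat v_i$ is specified below. The global model is updated by

$$u_{t+1}=u_t-\frac{\eta_u}{I}\sum_{i=1}^I\sum_{l=0}^{L-1}p_{i,l},\qquad v_{t+1}=v_t-\eta_vr_t. \tag{2}$$

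This is the recursion analyzed in [1, Eqs. (49), (53), (54)]. As in that analysis, the edge and cloud tiers do not appear separately.

In [1], $r_t$ is a stochastic gradient $\nabla_vf_i(w_t)$. We allow any direction that satisfies the assumptions of Section III, including one computed partly from generated smashed data. Its conditional mean given the history before round $t$ is denoted by $\bar r_t$.

### B. Two Models of Staleness

A stale contribution can be understood in two ways.

1) ***Fresh evaluation***: The mini-batches in (1) are drawn in round $t$, and $\hat v_i=v_t$. Only the client-side starting point is old.

2) ***Cached evaluation***: The mini-batches are those drawn by client $i$ in round $s_i$, and $\hat v_i=v_{s_i}$. The same update may be used in several rounds.

The calculation in [1] relies on fresh evaluation: [1, Eq. (44)] treats the noise as uncorrelated with the current gradient, and [1, Eq. (45)] contains no displacement of $v$. Since its notation also suggests cached evaluation, we cover both models. They coincide when there is no staleness.

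## III. Convergence Analysis

### A. Assumptions and the Original Bound

**Assumption 1.** (Smoothness) Each $F_i$ is continuously differentiable. The map $\nabla_uF_i$ has Lipschitz constants $L_u>0$ in $u$ and $L_{uv}$ in $v$. The map $\nabla_vF_i$ has Lipschitz constants $L_v>0$ in $v$ and $L_{vu}$ in $u$.

**Assumption 2.** (Bounded gradients) $\|\nabla_uF_i\|\le G_1$ and $\|\bar r_t\|\le G_2$.

**Assumption 3.** (Bounded variance) Mini-batches are drawn independently of each other and of the past. The gradient $\nabla_uf_i$ is unbiased with variance at most $\sigma_1^2$, and $\mathbb E\|r_t-\bar r_t\|^2\le\sigma_2^2$.

**Assumption 4.** (Bounded dissimilarity) $\frac1I\sum_i\|\nabla_uF_i-\nabla_uF\|^2\le\delta_1^2$ and $\mathbb E\|\bar r_t-\nabla_vF(w_t)\|^2\le\delta_2^2$.

For $r_t=\nabla_vf_i(w_t)$, these are the four assumptions of [1] with the sampling made explicit. Define

$$\begin{gathered}\kappa=\frac{\max\{L_{uv},L_{vu}\}}{\sqrt{L_uL_v}},\qquad a=L\eta_u,\qquad h=aL_u,\qquad M_j=\sqrt{G_j^2+\sigma_j^2},\\ \theta_u=(\kappa+1)h,\qquad\theta_v=(\kappa+1)L_v\eta_v.\end{gathered} \tag{3}$$

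The learning-rate conditions of [1, Theorem 1] are exactly

$$\theta_u\le\tfrac12,\qquad\theta_v\le\tfrac12. \tag{4}$$

In this notation, that theorem asserts

$$\begin{aligned}\mathbb E[F(w_{t+1})-F(w_t)]\le{}&-\frac{\eta_v}2\mathbb E\|\nabla_vF(w_t)\|^2+a\Big(\theta_u-\frac12\Big)\mathbb E\|\nabla_uF(w_t)\|^2\\&+\frac3Iq_1LL_u\eta_u^3\big(L_u+3\eta_u(\kappa+1)\big)\sum_i\tau_{i,t}^2+q_2,\end{aligned} \tag{5}$$

where $q_1=(L^2+L-1)\sigma_1^2+(L^2+2L(L-1))G_1^2$ and

$$\begin{aligned}q_2={}&5L^2L_u^2\eta_u^3\sigma_1^2\big(2G_1^2+\tfrac12\sigma_1^2\big)+15L^3L_u\eta_u^6(\sigma_1^2+4G_1^2)(\kappa+1)\\&+a\theta_u\,\boxed{\delta_1^2}\,\big(3\delta_1^2+\tfrac12\sigma_1^2\big)\ \boxed{-\tfrac12\eta_vG_2^2}\ +\tfrac12\eta_v\delta_2^2+\eta_v\theta_v\big(\delta_2^2+\tfrac12\sigma_2^2\big).\end{aligned} \tag{6}$$

The statement in [1] omits the expectations, which its proof takes. It also does not list Assumption 2, which defines its constants $G_1$ and $G_2$.

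Each boxed item makes (5) false, as Proposition 1 will show. The boxed factor is absent from [1, Eq. (52)], the source of that summand. The boxed term arises in [1, Eq. (55)] from using the bound $G_2$ in the wrong direction. We write $q_2^{\circ}$ for (6) with both items deleted, and call (5) with $q_2^{\circ}$ the *corrected bound*.

### B. One-Round Bounds

**Theorem 1.** *Let Assumptions 1–4 and (4) hold, with $I\ge2$. Under fresh evaluation,*

$$\begin{aligned}\mathbb E[F(w_{t+1})-F(w_t)]\le{}&-\frac{\eta_v}2\mathbb E\|\nabla_vF(w_t)\|^2+a\Big(\theta_u-\frac12\Big)\mathbb E\|\nabla_uF(w_t)\|^2\\&+\frac{2ah^2M_1^2}{I}\sum_i\tau_{i,t}^2+q,\end{aligned} \tag{7}$$

*where $q=a\theta_u(\delta_1^2+\frac12\sigma_1^2)+\frac12\eta_v(\delta_2^2+\theta_v\sigma_2^2)$. In particular, the corrected bound holds.*

*Proof:* See Appendix A. ∎

**Remark 1.** For a single client, or for mini-batches that are dependent across clients within a round, (7) holds after adding $L^2L_u^2\eta_u^3\sigma_1^2$ to $q$. This is verified at the end of Appendix A. The addition is smaller than the constant in [1, Eq. (48)], which reappears as the first summand of (6) with an extra factor $\sigma_1^2$. Hence these cases also satisfy the corrected bound when that summand is read as derived in [1].

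**Theorem 2.** *Let Assumptions 1–4 and (4) hold, with $I\ge2$, and set $\Lambda=hM_1+L_{uv}\eta_vM_2$. Under cached evaluation, (7) holds with its staleness term replaced by*

$$\frac aI\sum_i\Big(2\Lambda^2\tau_{i,t}^2+\frac{\Lambda\sigma_1}{\sqrt L}\,\tau_{i,t}\Big). \tag{8}$$

*Proof:* See Appendix B. ∎

### C. Multi-Round Bound

Let $C=2ah^2M_1^2$ under fresh evaluation and $C=a\Lambda(2\Lambda+\sigma_1/\sqrt L)$ under cached evaluation. Set $\varepsilon_t=q+\frac CI\sum_i\tau_{i,t}^2$ and $c=\min\{a(\frac12-\theta_u),\frac12\eta_v\}$.

**Corollary 1.** *In the setting of either theorem, suppose that $F^*=\inf F$ is finite. Then*

$$c\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le F(w_0)-F^*+\sum_{t=0}^{T-1}\varepsilon_t. \tag{9}$$

*If the Polyak–Łojasiewicz condition $\|\nabla F\|^2\ge2\mu(F-F^*)$ also holds and $\rho=1-2\mu c\in[0,1)$, then*

$$\mathbb E[F(w_T)-F^*]\le\rho^T\big(F(w_0)-F^*\big)+\sum_{t=0}^{T-1}\rho^{T-1-t}\varepsilon_t. \tag{10}$$

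*Proof:* Since $\tau\le\tau^2$ for nonnegative integers, both theorems give $\mathbb E[F(w_{t+1})-F(w_t)]\le-c\,\mathbb E\|\nabla F(w_t)\|^2+\varepsilon_t$. Summing proves (9). The additional condition gives $\mathbb E[F(w_{t+1})-F^*]\le\rho\,\mathbb E[F(w_t)-F^*]+\varepsilon_t$, and (10) follows by induction. ∎

**Remark 2.** A contraction of the loss gap is claimed in [1, Corollary 1] without an additional condition, but one is needed. Take $F_i=\cos u+\cos v$, exact gradients, no staleness, $w_0=0$, and $\eta_v=\frac14$. The gap stays equal to $4$, whereas the claimed bound, even with $q_2^\circ$, tends to $O(\eta_u^6)$ as $T\to\infty$.

## IV. Necessity of the Corrections

The examples below work for every $I$ and $L$. They use scalar $u$ and $v$, identical losses $F_i$, and exact server gradients, so that $\delta_1=\delta_2=\sigma_2=0$. Let $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-\frac12$ otherwise.

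### A. The Printed Constant

**Proposition 1.** *If either boxed item is retained in (6), then (5) can fail under Assumptions 1–4 and (4), even without staleness.*

*Proof:* Take $f_i=H(u)+H(v)+\sigma_1\xi u$, where each mini-batch supplies an independent uniform sign $\xi$. Then $L_u=L_v=G_1=G_2=1$ and $\kappa=0$. Let $w_0=0$ and $\eta_v=\frac14$, so that $v_t=0$ for all $t$.

Suppose the boxed term is retained, and choose $\sigma_1=0$. The iterates do not move, so the left side of (5) is zero. The right side is $60L^3\eta_u^6-\frac18$, which is negative for $\eta_u\le1/(4L)$.

Suppose only the boxed factor is retained, and choose $\sigma_1=1$. Let $\bar\xi_s$ be the average of the $IL$ signs used in round $s$. For fixed $t$ and $\eta_u\to0$, all local iterates up to round $t$ are $O(\eta_u)$, uniformly in the signs. Thus $u_t=-a\sum_{s<t}\bar\xi_s+O(\eta_u^2)$, and

$$\mathbb EF(w_t)=\frac{a^2}2\,\mathbb E\Big(\sum_{s<t}\bar\xi_s\Big)^2+O(\eta_u^3). \tag{11}$$

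In round $0$, the left side of (5) is therefore $a^2/(2IL)+O(\eta_u^3)$. The right side is only $O(\eta_u^3)$, because $\delta_1=0$. ∎

### B. Cached Updates

**Proposition 2.** *Under cached evaluation, the corrected bound can fail (i) with uncoupled sub-models and one straggler, and (ii) with coupled sub-models and no noise.*

*Proof:* (i) Use the preceding example with $\sigma_1=1$. Let $\tau_{1,s}=s$ and $\tau_{i,s}=0$ for $i>1$. Then $\mathbb E\bar\xi_s^2=1/(IL)$, and $\mathbb E[\bar\xi_s\bar\xi_{s'}]=1/(I^2L)$ for $s\ne s'$. By (11),

$$\mathbb E[F(w_{t+1})-F(w_t)]=\frac{a^2}2\Big(\frac1{IL}+\frac{2t}{I^2L}\Big)+O(\eta_u^3).$$

The right side of the corrected bound is at most $a^2/2+O(\eta_u^3)$. The bound fails for $t=I^2L$ and small $\eta_u$.

(ii) Take $F_i=H(v)+H(u-v)$ with exact gradients, so that $L_u=L_{uv}=L_{vu}=1$ and $L_v=2$. Let $w_0=(1,1)$, $\eta_v=\frac18$, and $\tau_{i,s}=s$ for all $i$. All cached updates vanish. Hence

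$$u_t=1,\qquad v_t=\tfrac12+\tfrac12\big(\tfrac34\big)^t,\qquad F(w_t)=\tfrac14+\big(v_t-\tfrac12\big)^2.$$

The loss change is exponentially small in $t$, while $\nabla_uF(w_t)\to\frac12$. For a large $t$, run the method with $\eta_u=t^{-2}$. The staleness term and $q_2^\circ$ are $O(t^{-4})$, so the right side of the corrected bound is $-(1+o(1))L/(8t^2)$. This is below the loss change. ∎

Part (i) shows that the linear term of (8) cannot be dropped. Part (ii) shows the same for the server-side part of $\Lambda$.

## V. Conclusion

The one-round bound of [1] is false as printed. After two necessary deletions, it holds under the fresh evaluation used in its derivation, with smaller constants and the original learning rates. Completing the square before estimating reduces the proof to one linear inequality for the gradient error. The same argument covers cached updates once the reused noise and the movement of the server-side model are accounted for.

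## Appendix

### A. Proof of Theorem 1

Fix $t$ and put

$$g=\nabla_uF(w_t),\quad g_i=\nabla_uF_i(w_t),\quad m_{i,l}=\nabla_uF_i(u_{i,l},\hat v_i),\quad n_{i,l}=p_{i,l}-m_{i,l}.$$

Write $\operatorname{avg}$ for the average over all pairs $(i,l)$, and let $p,m,n$ be the averages of $p_{i,l},m_{i,l},n_{i,l}$. Taken in the order in which their mini-batches are drawn, the $n_{i,l}$ are martingale differences. Therefore

$$\mathbb E\|n\|^2\le\frac{\sigma_1^2}{IL},\qquad\mathbb E\|p_{i,l}\|^2\le\mathbb E\|m_{i,l}\|^2+\sigma_1^2\le M_1^2. \tag{12}$$

1) ***Separating the blocks***: Let the two blocks of a vector $d$ have norms $x$ and $y$. For $z\in[0,1]$, Assumption 1 gives

$$\langle\nabla F(w_t+zd)-\nabla F(w_t),d\rangle\le z\big(L_ux^2+2\kappa\sqrt{L_uL_v}\,xy+L_vy^2\big)\le z(\kappa+1)(L_ux^2+L_vy^2).$$

Integrating over $z$ with $d=(-ap,-\eta_vr_t)$ yields

$$F(w_{t+1})-F(w_t)\le a\underbrace{\Big(\frac{\theta_u}2\|p\|^2-\langle g,p\rangle\Big)}_{U}+\eta_v\underbrace{\Big(\frac{\theta_v}2\|r_t\|^2-\langle\nabla_vF(w_t),r_t\rangle\Big)}_{V}. \tag{13}$$

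2) ***Completing the square***: We apply the identity $\frac12\|y\|^2-\langle x,y\rangle=\frac12\|y-x\|^2-\frac12\|x\|^2$ to each block. For the server, condition on the history before round $t$, use $\theta_v\le1$, and take $y=\bar r_t$. Assumptions 3 and 4 give

$$\mathbb EV\le-\tfrac12\mathbb E\|\nabla_vF(w_t)\|^2+\tfrac12(\delta_2^2+\theta_v\sigma_2^2). \tag{14}$$

For the clients, $\theta_u\le\frac12$ implies $\frac{\theta_u}2\|p\|^2\le\frac12\|m\|^2+\theta_u\|n\|^2$. Take $y=m$ and apply Jensen's inequality to $m-g=\operatorname{avg}(m_{i,l}-g_i)$. With (12), this gives

$$\mathbb EU\le-\frac12\mathbb E\|g\|^2+\frac D2+\frac{\theta_u\sigma_1^2}{IL}-\mathbb E\langle g,n\rangle,\qquad D=\operatorname{avg}\mathbb E\|m_{i,l}-g_i\|^2. \tag{15}$$

3) ***Bounding the gradient error***: Let $S=\operatorname{avg}\mathbb E\|m_{i,0}-g_i\|^2$ and $P=\operatorname{avg}\mathbb E\|p_{i,l}\|^2$. Smoothness and the Cauchy–Schwarz inequality give $\|m_{i,l}-m_{i,0}\|^2\le L_u^2\eta_u^2\,l\sum_{k<L}\|p_{i,k}\|^2$, and the average of $l$ is $(L-1)/2$. Using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, we obtain

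$$D\le2S+h^2\Big(1-\frac1L\Big)P,\qquad P\le2D+2\big(\mathbb E\|g\|^2+\delta_1^2\big)+\sigma_1^2.$$

The second inequality also uses (12) and $\operatorname{avg}\|g_i\|^2=\|g\|^2+\operatorname{avg}\|g_i-g\|^2$. Substitute it into the first. Since $D\le4G_1^2$ is finite and $2h^2\le\theta_u\le\frac12$, rearranging gives

$$\frac D2\le2S+\theta_u\big(\mathbb E\|g\|^2+\delta_1^2\big)+h^2\Big(1-\frac1L\Big)\sigma_1^2.$$

Insert this into (15). For $I\ge2$, the total coefficient of $\sigma_1^2$ is at most $\frac{\theta_u}{2L}+\frac{\theta_u}2(1-\frac1L)=\frac{\theta_u}2$. Hence, in both models of staleness,

$$\mathbb EU\le\Big(\theta_u-\frac12\Big)\mathbb E\|g\|^2+\theta_u\Big(\delta_1^2+\frac{\sigma_1^2}2\Big)+2S-\mathbb E\langle g,n\rangle. \tag{16}$$

Under fresh evaluation, $g$ is determined before the mini-batches are drawn, so $\mathbb E\langle g,n\rangle=0$. By (12), each round moves $u$ by at most $aM_1$ in root mean square. The triangle inequality for this norm and Assumption 1 then give $S\le\frac{h^2M_1^2}I\sum_i\tau_{i,t}^2$. Substituting (14) and (16) into (13) proves (7).

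Finally, $q\le q_2^\circ$ term by term, and $q_1\ge L^2M_1^2$ implies $2ah^2M_1^2\le2q_1LL_u^2\eta_u^3$. Thus (7) implies the corrected bound. ∎

*Verification of Remark 1:* In these cases, Jensen's inequality over the clients still gives $\mathbb E\|n\|^2\le\sigma_1^2/L$. For $L\ge2$, the coefficient of $\sigma_1^2$ in (16) becomes

$$\frac{\theta_u}L+h^2\Big(1-\frac2L\Big)+\frac{h^2}L\le\frac{\theta_u}2+\frac{h^2}L.$$

The excess in (7) is therefore $ah^2\sigma_1^2/L=L^2L_u^2\eta_u^3\sigma_1^2$. For $L=1$, the history determines $m$, so $\mathbb E\|p\|^2\le\mathbb E\|m\|^2+\sigma_1^2$. The noise term in (15) can then be replaced by $\theta_u\sigma_1^2/2$, and there is no excess.

### B. Proof of Theorem 2

Only the last two terms of (16) need new estimates. In root mean square, each round moves $u$ by at most $aM_1$ and $v$ by at most $\eta_vM_2$. By Assumption 1, both $g_i-\nabla_uF_i(w_{s_i})$ and $g-\nabla_uF(w_{s_i})$ have root mean square at most $\Lambda\tau_{i,t}$. Since now $m_{i,0}=\nabla_uF_i(w_{s_i})$, we get $S\le\frac{\Lambda^2}I\sum_i\tau_{i,t}^2$.

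The vector $n_i=\frac1L\sum_ln_{i,l}$ has mean zero given the history before round $s_i$, and $\mathbb E\|n_i\|^2\le\sigma_1^2/L$. The Cauchy–Schwarz inequality therefore gives

$$-\mathbb E\langle g,n\rangle=-\frac1I\sum_i\mathbb E\big\langle g-\nabla_uF(w_{s_i}),n_i\big\rangle\le\frac{\Lambda\sigma_1}{I\sqrt L}\sum_i\tau_{i,t}.$$

Inserting these two estimates into (16) and combining with (13) and (14) yields (8). ∎

## References

[1] C. Xie, Z. Chen, W. Yi, H. Xing, C.-T. Lam, and A. Nallanathan, "Straggler-resilient hierarchical split federated learning via smashed data generation," manuscript.

[2] C. Thapa, M. A. P. Chamikara, S. Camtepe, and L. Sun, "SplitFed: When federated learning meets split learning," in *Proc. AAAI*, 2022.

[3] J. Nguyen, K. Malik, H. Zhan, A. Yousefpour, M. Rabbat, M. Malek, and D. Huba, "Federated learning with buffered asynchronous aggregation," in *Proc. AISTATS*, 2022, pp. 3581–3607.

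[4] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," *arXiv:2106.04159*, 2021.

[5] Z. Chen, W. Yi, Y. Liu, and A. Nallanathan, "Robust federated learning for unreliable and resource-limited wireless networks," *IEEE Trans. Wireless Commun.*, vol. 23, no. 8, pp. 9793–9809, 2024.

[6] Z. Chen, W. Yi, H. Shin, and A. Nallanathan, "Adaptive semi-asynchronous federated learning over wireless networks," *IEEE Trans. Commun.*, vol. 73, no. 1, pp. 394–409, 2025.

[7] J. Yang and Y. Liu, "GAS: Generative activation-aided asynchronous split federated learning," *arXiv:2409.01251*, 2024.

[8] J. Cheng, Y. Liao, H. Xu, Y. Xu, and Z. Xie, "CoASFL: Coupled consistency optimization for asynchronous split federated learning," *arXiv:2610.26992*, 2026.

[9] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao, "Federated learning with partial model personalization," in *Proc. ICML*, 2022.

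[10] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," *arXiv:2008.00051*, 2020.

[11] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," *arXiv:2007.07481*, 2020.

[12] A. Rodio and G. Neglia, "FedStale: Leveraging stale client updates in federated learning," *arXiv:2405.04171*, 2024.
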